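# On Mesh Dependence and Stagnation of PMHSS-Preconditioned GMRES for Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *preconditioned modified HSS* (**PMHSS**) preconditioner of Bai, Benzi and Chen for $(W+\imath T)x=b$ is a multiple of $\alpha W+T$. We determine how far its convergence theory for Euclidean GMRES can be improved. For positive semidefinite $W$ and $T$, we find the exact worst-case residual under a given bound on the condition number of $\alpha W+T$, and hence the exact condition under which restarted GMRES always converges. We then show that mesh independence fails for fixed elliptic problems, with any fixed $\alpha$, right preconditioning and a zero initial guess. For Hölder coefficients of exponent $s\in(0,1)$, a fixed tolerance is reached within $(1-s)\ln(1/h)/\ln(1/\rho)+O(\ln\ln(1/h))$ steps, where $\rho$ is the Chebyshev factor of the spectral segment. Uniformly rough symmetric layered media attain this count. For a square made of two homogeneous materials that meet at a corner, with a nonnegative source inside one of them, the count has exact order $\ln(1/h)$. In both examples GMRES with any fixed restart length fails to converge on all sufficiently fine meshes, although the stationary PMHSS iteration converges.

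**Keywords:** complex symmetric linear system, PMHSS preconditioner, restarted GMRES, stagnation, mesh dependence, lower bound.

**AMS(MOS) Subject Classifications:** 65F10, 65F08, 65N22.

## 1 Introduction

This paper concerns linear systems

$$Ax=b,\qquad A=W+\imath T\in\mathbb C^{n\times n},\tag{1.1}$$

where $\imath=\sqrt{-1}$ and $W,T$ are real symmetric positive semidefinite matrices with $\operatorname{null}(W)\cap\operatorname{null}(T)=\{0\}$.

Bai, Benzi and Chen [3] introduced the PMHSS iteration for (1.1). In its principal case, $V=W$ in their notation, the associated preconditioner is a scalar multiple of

$$P=\alpha W+T,\qquad \alpha>0 .$$

They proved that the preconditioned eigenvalues lie within distance $\sqrt{\alpha^2+1}/(\alpha+1)$ of $1$, and that there is an eigenvector matrix with condition number $\sqrt{\kappa_2(P)}$. They inferred that Krylov methods should be fast if this number is moderate [3, Remark 3.2]. For second-order elliptic problems it grows like $1/h$, where $h$ is the mesh size. Nevertheless, their tests of GMRES and restarted GMRES, with the stopping rule

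$$\|b-Ax\|_2\le\varepsilon\|b\|_2,\tag{1.2}$$

gave iteration counts that depended little on $h$. Such robustness is a main theme of later work on PMHSS and its relatives [1, 2, 4]. This raises the question whether the factor $\sqrt{\kappa_2(P)}$ can be removed from the theory, at least for a fixed differential equation.

The general theory of GMRES does not answer it. The eigenvector estimate of Saad and Schultz [16] is only an upper bound. Any nonincreasing convergence curve is compatible with any nonzero eigenvalues [11], but that construction does not control the eigenvectors. Complete stagnation is characterized in [18], and [7] gives small matrices for which restarted GMRES is attracted to a stagnating residual.

The closest results for differential equations concern additive Schwarz preconditioners. Cai and Zou [6] showed that the standard estimates cannot prove mesh independence in the Euclidean norm. Sarkis and Szyld [17] gave Euclidean upper bounds with a mesh-dependent constant. Neither result is a lower bound on the iteration count, and we know of no earlier lower bound that grows under mesh refinement for PMHSS.

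We prove three results, all in exact arithmetic.

1. **The exact worst case.** We compute the largest relative GMRES residual after $k$ steps over all systems (1.1) with $\kappa_2(P)\le\kappa$. For $\alpha=1$, it follows that GMRES($m$) converges for all of them if and only if
$$\sqrt\kappa+1/\sqrt\kappa<2\sqrt2\,(1+\sqrt2)^{m-1}.$$

2. **A sharp law for rough coefficients.** For finite difference discretizations with Hölder coefficients of exponent $s\in(0,1)$, GMRES meets (1.2) within $(1-s)\ln(1/h)/\ln(1/\rho)+O(\ln\ln(1/h))$ steps. Here $\rho$ is defined in (2.3), and $\rho\le\sqrt2-1$ when $\alpha=1$. The count is attained by every uniformly rough symmetric layered slab with a constant source. For these problems the same expression separates the restart lengths that converge from those that never do.

3. **Failure with two materials.** For the five-point Dirichlet problem on a square, one quarter of which is made of a second material, the count has exact order $\ln(1/h)$. The source is any fixed nonzero nonnegative Lipschitz function supported inside one material. If $m\le c\ln(1/h)$, the relative residual of GMRES($m$) stays above $1-h^{1/3}$ forever.

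Results 2 and 3 hold for each fixed $\alpha$, for small $h$, and for right preconditioning with a zero initial guess. They do not contradict the experiments in [3], or the mesh-independent asymptotic rate proved there. They show that the observed iteration counts do not extend to the class of problems covered by that theory.

Section 2 describes the method. Section 3 contains the exact worst case and a criterion for permanent stagnation. Section 4 treats the elliptic problems, and Section 5 discusses the scope of the results.

## 2 The PMHSS-Preconditioned GMRES Method

Scaling a preconditioner does not change GMRES, so we work with

$$M=AP^{-1}=P^{1/2}SP^{-1/2},\qquad S=\imath I+(1-\imath\alpha)P^{-1/2}WP^{-1/2}.\tag{2.1}$$

As in [3, Theorem 3.2], $S$ is normal. Its eigenvalues lie on the segment

$$\Sigma_\alpha=[\imath,1/\alpha]=\{z:\ \operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0,\ \alpha\operatorname{Re}z+\operatorname{Im}z=1\}.$$

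Let $\mathcal V_m$ be the space of complex polynomials of degree at most $m$ that vanish at $0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Rescaling the inner product has no effect on the method.

**Method 2.1. (The PMHSS-Preconditioned GMRES($m$) Method)**
*Set $r^{(0)}=b$. For $j=1,2,\ldots$, choose $\psi_j\in\mathcal V_m$ to minimize the norm of*

$$r^{(j)}=r^{(j-1)}+\psi_j(M)r^{(j-1)}.$$

*The iterate after $j$ cycles is the vector $x^{(j)}$ with residual $r^{(j)}$.*

The residual of full GMRES after $k$ steps is denoted by $r_k$. It equals $r^{(1)}$ for $m=k$. The minimizing property is equivalent to

$$r^{(j)}\perp\psi(M)r^{(j-1)}\qquad\text{for all }\psi\in\mathcal V_m.\tag{2.2}$$

For a nondegenerate segment $\Sigma=[z_1,z_2]\subseteq\Sigma_\alpha$, put $\|\phi\|_\Sigma=\max_\Sigma|\phi|$ and

$$\rho=\rho(\Sigma)=\left|\frac{1-\sqrt{z_1/z_2}}{1+\sqrt{z_1/z_2}}\right|\in(0,1),\tag{2.3}$$

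with the principal square root. In particular,

$$\rho(\Sigma_\alpha)^2=\frac{1+\alpha-\sqrt{2\alpha}}{1+\alpha+\sqrt{2\alpha}},$$

so $\rho(\Sigma_\alpha)$ is smallest at $\alpha=1$, where it equals $\sqrt2-1$.

For polynomials of degree at most $k$, the classical inequalities of Bernstein and Markov give

$$|\phi(0)|\le\rho^{-k}\|\phi\|_\Sigma,\qquad \|\phi'\|_\Sigma\le\frac{2k^2}{|z_1-z_2|}\|\phi\|_\Sigma.\tag{2.4}$$

The Chebyshev polynomial $p$ of degree $k\ge1$ for $\Sigma$, normalized by $p(0)=1$, satisfies

$$\|p\|_\Sigma\le\frac{2\rho^k}{1-\rho^2}.\tag{2.5}$$

Finally, define

$$E_k=\min_{\psi\in\mathcal V_k}\|1+\psi\|_{\Sigma_\alpha}\in(0,1),\qquad k\ge1 .$$

Freund and Ruscheweyh [9] proved that the least maximum modulus on $[-1,1]$ of a polynomial of degree at most $k$ with value $1$ at $\imath a$, $a>0$, is $(1+a^2)^{-1/2}(a+\sqrt{1+a^2})^{1-k}$. Taking $a=1$ gives

$$E_k=\frac{(\sqrt2-1)^{k-1}}{\sqrt2}\qquad\text{when }\alpha=1.\tag{2.6}$$

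## 3 Theoretical Results

The usual consequence of (2.1) is $\|r_k\|\le\sqrt{\kappa_2(P)}\,E_k\|b\|$. The following theorem gives the exact worst case. Its upper bound uses the angle inequality of Bauer and Householder [5], whose short proof is included. Its lower bound deforms the extremal normal example of Greenbaum and Gurvits [10] and Joubert [13].

**Theorem 3.1.** *Let $\alpha>0$, $\kappa\ge1$ and $k\ge1$. Define $\tau\in(0,1)$ and $\theta$ by*

$$E_k=\frac{2\tau}{1+\tau^2},\qquad\theta=\min\{1,\sqrt\kappa\,\tau\}.$$

*Over all systems (1.1) of all orders with $\kappa_2(P)\le\kappa$ and $b\ne0$,*

$$\max\frac{\|r_k\|}{\|b\|}=\frac{2\theta}{1+\theta^2}.$$

*The same formula holds for the preconditioned residuals of left-preconditioned GMRES.*

*Proof.* For the upper bound we may assume $\theta<1$. Put $X=P^{1/2}$, and scale $b$ so that $u=X^{-1}b$ is a unit vector. Let $\mathcal Y=\{\psi(S)u:\psi\in\mathcal V_k\}$. Then

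$$\|r_k\|=\operatorname{dist}(Xu,X\mathcal Y),\qquad \operatorname{dist}(u,\mathcal Y)\le E_k .$$

Let $y$ be the normalized orthogonal projection of $u$ onto $\mathcal Y$. Since $y^*u\ge\sqrt{1-E_k^2}$, we have $\|u-y\|\le\tau\|u+y\|$. Hence $\|Xu-Xy\|\le\theta\|Xu+Xy\|$. Squaring gives

$$2(1+\theta^2)\operatorname{Re}\langle Xu,Xy\rangle\ge(1-\theta^2)(\|Xu\|^2+\|Xy\|^2)\ge2(1-\theta^2)\|Xu\|\|Xy\|.$$

The distance from $Xu$ to the span of $Xy$ is therefore at most $2\theta\|Xu\|/(1+\theta^2)$.

For the lower bound, let $p\in1+\mathcal V_k$ attain $E_k$. By the characterization of best uniform approximations [15], there are finitely many $z_i\in\Sigma_\alpha$, and weights $\omega_i>0$ with sum $1$, such that

$$|p(z_i)|=E_k,\qquad\sum_i\omega_i\overline{p(z_i)}\,\psi(z_i)=0\quad(\psi\in\mathcal V_k).$$

Put $S_0=\operatorname{diag}(z_i)$ and $u=(\sqrt{\omega_i})$, and define $\mathcal Y$ and $y$ from $S_0$ and $u$ as before. Now $\operatorname{dist}(u,\mathcal Y)=E_k$. The vectors $u-y$ and $u+y$ are orthogonal, and the ratio of their lengths is $\tau$. Both are orthogonal to $\mathcal Y'=\mathcal Y\cap y^\perp$.

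Let $X_0$ be the Hermitian matrix that multiplies $u-y$ by $\theta/\tau\in[1,\sqrt\kappa]$ and fixes its orthogonal complement. Then $X_0u$ and $X_0y$ have equal lengths and a real inner product, and they form the angle $2\arctan\theta$. Both are orthogonal to $X_0\mathcal Y'=\mathcal Y'$. Thus

$$\frac{\operatorname{dist}(X_0u,X_0\mathcal Y)}{\|X_0u\|}=\frac{2\theta}{1+\theta^2}.\tag{3.1}$$

To obtain real matrices, set

$$X=\begin{pmatrix}\operatorname{Re}X_0&-\operatorname{Im}X_0\\ \operatorname{Im}X_0&\operatorname{Re}X_0\end{pmatrix},\qquad S=\begin{pmatrix}S_0&0\\0&S_0\end{pmatrix},\qquad Jv=\frac1{\sqrt2}\begin{pmatrix}v\\-\imath v\end{pmatrix}.$$

The matrix $X$ is real symmetric with eigenvalues $1$ and $\theta/\tau$. The map $J$ is an isometry with $XJ=JX_0$ and $SJ=JS_0$. Take

$$W=X(\operatorname{Re}S)X,\qquad T=X(\operatorname{Im}S)X,\qquad b=XJu .$$

Then $W$ and $T$ are positive semidefinite, $P=X^2$ and $M=XSX^{-1}$. So $\kappa_2(P)\le\kappa$, and the relative residual is (3.1).

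For left preconditioning the matrix is $P^{-1}A=P^{-1/2}SP^{1/2}$. The same arguments apply with $X=P^{-1/2}$. □

**Corollary 3.1.** *GMRES($m$) converges for every system (1.1) with $\kappa_2(P)\le\kappa$ if and only if $\sqrt\kappa+1/\sqrt\kappa<2/E_m$. For $\alpha=1$ the right-hand side equals $2\sqrt2(1+\sqrt2)^{m-1}$.*

*Proof.* The condition is equivalent to $\theta<1$ for $k=m$. If it holds, each cycle contracts the residual by a fixed factor less than $1$. Otherwise Theorem 3.1 gives a system with $\|r^{(1)}\|=\|b\|$. Then $r^{(1)}=b$, and every cycle repeats the first. The last assertion is (2.6). □

For $\alpha=1$, the critical value of $\kappa$ is $3+2\sqrt2$ when $m=1$, about $9.2\times10^3$ when $m=5$, and about $6.2\times10^7$ when $m=10$.

In Theorem 3.1 the right-hand side is tuned to the matrix. A prescribed right-hand side will rarely stagnate exactly, and one slow cycle does not by itself prevent later cycles from succeeding. The next theorem controls all cycles through conditions on the initial residual alone.

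**Theorem 3.2.** *Let $\|b\|=1$, and let $\nu$ be a norm on polynomials with $\nu(1)=1$ and $\nu(\phi\chi)\le\nu(\phi)\nu(\chi)$. Suppose that*

$$\|\phi(M)b\|\le\Gamma\nu(\phi),\qquad|\langle b,\phi(M)b\rangle|\le\beta\nu(\phi)\qquad\text{for all polynomials }\phi,\tag{3.2}$$

$$\|\psi(M)b\|\ge\Lambda\nu(\psi)\qquad\text{for all }\psi\in\mathcal V_m.\tag{3.3}$$

*If $\Lambda\ge8\beta$ and $\Lambda^3\ge64\beta\Gamma$, then the residuals of GMRES($m$) satisfy*

$$\|r^{(j)}-b\|\le\frac{2\beta}\Lambda,\qquad\|r^{(j)}\|\ge1-\frac{2\beta^2}{\Lambda^2}\qquad\text{for every }j\ge0.$$

*Proof.* Taking $\phi=1$ shows that $\beta\ge1$. Write $r^{(j)}=p_j(M)b$ with $p_j=\prod_{i\le j}(1+\psi_i)$, and put $d_j=r^{(j)}-r^{(j-1)}$. By (2.2), $r^{(j)}\perp d_j$, so

$$\|d_j\|^2=|\langle r^{(j-1)},d_j\rangle|,\qquad\|r^{(j)}\|^2=1-\sum_{i\le j}\|d_i\|^2.\tag{3.4}$$

We prove by induction that

$$\|d_j\|\le2^{1-j}\beta/\Lambda,\qquad\nu(\psi_j)\le2\|d_j\|/\Lambda.\tag{3.5}$$

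For $j=1$, (3.3) gives $\nu(\psi_1)\le\|d_1\|/\Lambda$, and (3.2) and (3.4) give $\|d_1\|^2\le\beta\nu(\psi_1)$. This proves (3.5).

Assume (3.5) up to $j$. Then $\|r^{(j)}-b\|\le2\beta/\Lambda$ and $\sum_{i\le j}\nu(\psi_i)\le4\beta/\Lambda^2$. Consequently

$$\nu(p_i-1)\le e^{4\beta/\Lambda^2}-1\le8\beta/\Lambda^2,\qquad\nu(p_i)\le2\qquad(i\le j).$$

Since $d_{j+1}=\psi_{j+1}(M)b+\big(\psi_{j+1}(p_j-1)\big)(M)b$, we get

$$\|d_{j+1}\|\ge\Big(\Lambda-\frac{8\beta\Gamma}{\Lambda^2}\Big)\nu(\psi_{j+1})\ge\frac\Lambda2\,\nu(\psi_{j+1}).$$

This is the second inequality in (3.5) for $j+1$.

For the first, write

$$d_{j+1}=\psi_{j+1}(M)r^{(j-1)}+\phi(M)b,\qquad\phi=\psi_{j+1}\psi_jp_{j-1}.$$

The first summand is orthogonal to $r^{(j)}$ by (2.2), and $\nu(\phi)\le8\|d_{j+1}\|\|d_j\|/\Lambda^2$. Splitting $r^{(j)}$ into $b$ and $r^{(j)}-b$, we obtain

$$\|d_{j+1}\|^2=|\langle r^{(j)},\phi(M)b\rangle|\le\Big(\beta+\frac{2\beta\Gamma}\Lambda\Big)\nu(\phi)\le\Big(\frac18+\frac14\Big)\|d_{j+1}\|\|d_j\|.$$

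Thus $\|d_{j+1}\|\le\|d_j\|/2$, which completes the induction. Both assertions follow from (3.4) and (3.5). □

**Remark 3.1.** Under these hypotheses $r^{(j)}$ tends to a vector $r\ne0$, and (2.2) gives $r^*\psi(M)r=0$ for all $\psi\in\mathcal V_m$. Since $P^{-1}A=M^T$, transposition shows that *left*-preconditioned GMRES($m$) stagnates exactly for the same matrix and the right-hand side $P\bar r$.

## 4 Results for Elliptic Model Problems

We now consider

$$-\nabla\cdot\big((w+\imath t)\nabla u\big)=f\qquad\text{in }(0,1)^d.\tag{4.1}$$

In the *Dirichlet problem*, $u=0$ on the whole boundary. In the *slab problem*, $u=0$ at $x_1=0$ and $x_1=1$, and all functions are $1$-periodic in the other variables. The coefficients $w,t$ are bounded and nonnegative, and we assume

$$g:=\alpha w+t\ge g_{\min}>0 .$$

Put $\lambda=(w+\imath t)/g$, which takes values in $\Sigma_\alpha$. We assume that $\lambda$ is not constant, let $\Sigma$ be the smallest closed segment containing its values, and write $\rho=\rho(\Sigma)$.

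On the uniform grid with $h=1/N$, define

$$(K[a]u)(x)=h^{-2}\sum_{y\sim x}a\Big(\frac{x+y}2\Big)\big(u(x)-u(y)\big),$$

where $y$ runs over the $2d$ neighbors of $x$. The discrete system has $W=K[w]$, $T=K[t]$ and $P=K[g]$, and $b$ consists of the nodal values of $f$.

We scale the Euclidean inner product by $h^d$ and write $\|v\|_B^2=\langle v,Bv\rangle$. The positive constants $c$ and $C$ may change from line to line. They may depend on $\alpha$ and on the continuous problem, but not on $h$, $k$, $m$ or the polynomials involved.

The quotient $v^*Av/v^*Pv$ is a weighted mean of values of $\lambda$, so the spectrum of $S$ lies in $\Sigma$. Together with the discrete Poincaré inequality, this gives

$$c\|v\|\le\|v\|_P\le Ch^{-1}\|v\|,\qquad\|\phi(M)v\|_{P^{-1}}\le\|\phi\|_\Sigma\|v\|_{P^{-1}}.\tag{4.2}$$

In particular, (2.5) yields

$$\|r_k\|\le Ch^{-1}\rho^k\|b\|.\tag{4.3}$$

**Example 4.1. (A rough layered medium)** *Take the slab problem with $f\equiv1$, and let $0<s<1$. The coefficients depend only on $x_1$, are symmetric about $x_1=1/2$, and are Hölder continuous with exponent $s$. They are uniformly rough, in the sense that*

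$$\operatorname{diam}\lambda(I)\ge c|I|^s\qquad\text{for every interval }I\subseteq[0,1].\tag{4.4}$$

Such coefficients are provided by a classical Weierstrass-type construction; compare [8, Chapter 11]. Choose an integer $q$ with $q^s\ge5$ and $q^{1-s}\ge5$, and set

$$\Theta(x)=\sum_{j\ge0}q^{-js}\operatorname{dist}(q^jx,\mathbb Z),\qquad w=\frac{\Theta(x_1)}{\max\Theta},\qquad t=1-w .$$

The function $\Theta$ is symmetric about $1/2$, and

$$|\Theta(x)-\Theta(y)|\le\sum_jq^{-js}\min\{1,q^j|x-y|\}\le C|x-y|^s .$$

If $q^{-j}\le|I|<q^{1-j}$, the closure of $I$ contains two consecutive multiples of $q^{-j}/2$. Between them the $j$th term changes by $q^{-js}/2$. The other terms together change by at most this amount times $(q^{1-s}-1)^{-1}+(q^s-1)^{-1}\le1/2$. Since $\lambda$ is a bi-Lipschitz function of $w$, (4.4) follows. For this choice $W$ is positive definite and $\Sigma=\Sigma_\alpha$.

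**Theorem 4.1.** *Let $w$ and $t$ be Hölder continuous with exponent $s\in(0,1)$, and put*

$$k_h=\frac{(1-s)\ln(1/h)}{\ln(1/\rho)}.$$

*(i) For the Dirichlet problem and the slab problem, in any dimension and for every vector $b$,*

$$\|r_k\|\le Ck^4\rho^{\,k-k_h}\|b\|\qquad(k\ge1),$$

*with $C$ independent of $b$.*

*(ii) In Example 4.1, for sufficiently small $h$ and $1\le m\le k_h$, the residuals of GMRES($m$) satisfy*

$$\|r^{(j)}\|\ge\big(1-Cm^{10/s}\rho^{2(k_h-m)}\big)\|b\|\qquad\text{for every }j\ge0.$$

*Proof.* For (i), we bound the resolvent of $M$ by Nirenberg's difference quotient method. Let $\zeta\notin\Sigma$ lie in a fixed bounded set, and put $\delta=\operatorname{dist}(\zeta,\Sigma)$ and $a=g(\zeta-\lambda)$. Then

$$(\zeta I-M)^{-1}v=K[g]u,\qquad\text{where }K[a]u=v .$$

As $\Sigma$ is convex, there is a number $\omega$ of modulus $1$ with $\operatorname{Re}(\omega a)\ge g_{\min}\delta$ everywhere.

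Extend $u$ and $v$ oddly, and the coefficients evenly, across the Dirichlet faces. This gives functions on a grid of period $2$ in each direction. The equation holds at every node, the Hölder bounds are preserved, and all norms change by one fixed factor.

Let $D_i$ be the forward difference quotient in direction $i$, let $D=(D_1,\ldots,D_d)$, and put $a_i=a(\cdot+he_i/2)$. Then $K[a]=\sum_iD_i^*a_iD_i$ and $|D_la_i|\le Ch^{s-1}$. Testing the equation with $u$ gives $\|Du\|\le C\delta^{-1}\|v\|$. Applying $D_l$ to the equation gives

$$\sum_iD_i^*\big(a_i(\cdot+he_l)D_iD_lu+(D_la_i)D_iu\big)=D_lv .$$

Testing this with $D_lu$ yields

$$g_{\min}\delta\,\|DD_lu\|^2\le\big(\|v\|+Ch^{s-1}\|Du\|\big)\|DD_lu\|.$$

The product rule also gives $\|K[g]u\|\le C\sum_i\|D_i^2u\|+Ch^{s-1}\|Du\|$. Hence

$$\|(\zeta I-M)^{-1}\|\le Ch^{s-1}\delta^{-2}.$$

Now apply Cauchy's formula on the Bernstein ellipse of $\Sigma$ with parameter $1+1/k$. This ellipse has bounded length, and on it $\delta\ge ck^{-2}$. A polynomial $p$ of degree at most $k$ is bounded there by $(1+1/k)^k\|p\|_\Sigma$. Therefore $\|p(M)\|\le Ck^4h^{s-1}\|p\|_\Sigma$. Since $h^{s-1}=\rho^{-k_h}$, (i) follows from (2.5).

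For (ii), all vectors involved depend only on $x_1$, so we may take $d=1$. Put

$$\xi_l=(l-\tfrac12)h,\qquad\lambda_l=\lambda(\xi_l)\qquad(1\le l\le N).$$

For $\sigma\in\mathbb C^N$, let $(\partial\sigma)_l=(\sigma_l-\sigma_{l+1})/h$ for $1\le l<N$.

Suppose that $\sigma$ is odd, that is, $\sigma_{N+1-l}=-\sigma_l$. By the symmetry of $g$, the grid function $u_l=h\sum_{i\le l}\sigma_i/g(\xi_i)$ has $u_0=u_N=0$. It satisfies $Pu=\partial\sigma$ and $Au=\partial(\lambda\sigma)$. Thus $M\partial\sigma=\partial(\lambda\sigma)$, and $\lambda\sigma$ is again odd.

The vector $b$ equals $\partial\sigma$ for $\sigma_l=\frac12-\xi_l$. Hence $\phi(M)b=\partial(\phi(\lambda)\sigma)$ for every polynomial $\phi$, that is,

$$(\phi(M)b)_l=\phi(\lambda_l)+\sigma_{l+1}\frac{\phi(\lambda_l)-\phi(\lambda_{l+1})}h.\tag{4.5}$$

We shall apply Theorem 3.2 with

$$\nu(\phi)=\|\phi\|_\Sigma+\rho^{-m}\|\phi'\|_\Sigma,$$

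which is submultiplicative by the product rule. Put $Q=h^{s-1}\rho^m=\rho^{m-k_h}\ge1$. As $\|b\|^2=1-h$, normalizing $b$ affects only the constants.

By (4.5) and Hölder continuity, $\|\phi(M)b\|\le CQ\nu(\phi)$. The sum defining $\langle b,\phi(M)b\rangle$ telescopes, so its modulus is at most $\|\phi\|_\Sigma$. Thus (3.2) holds with $\Gamma=CQ$ and $\beta=C$.

To verify (3.3), let $\psi\in\mathcal V_m$. By continuity and symmetry, $|\psi'|$ attains its maximum over $\Sigma$ at a point $z_*=\lambda(x_*)$ with $x_*\in[0,\frac12]$. Markov's inequality gives

$$|\psi'(z)-\psi'(z_*)|\le\tfrac12\|\psi'\|_\Sigma\qquad\text{for }z\in\Sigma,\ |z-z_*|\le cm^{-2}.$$

Choose an interval in $[0,\frac12]$ that contains $x_*$ and has length $2\ell$, where $\ell=cm^{-2/s}$ is small enough that $\lambda$ maps the interval into this neighborhood of $z_*$. Let $I$ be its left half. Whenever $\xi_l,\xi_{l+1}\in I$,

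$$\sigma_{l+1}\ge\ell,\qquad|\psi(\lambda_l)-\psi(\lambda_{l+1})|\ge\tfrac12\|\psi'\|_\Sigma\,|\lambda_l-\lambda_{l+1}|.$$

By (4.4) and Hölder continuity, any $L+1$ consecutive values $\lambda_l$ form a set of diameter at least $c(Lh)^s-Ch^s$. Fix $L$ so large that this is at least $h^s$. Then one of any $L$ consecutive increments has modulus at least $h^s/L$.

Because $m\le k_h$, the ratio $\ell/h$ tends to infinity as $h\to0$, uniformly in $m$. So $I$ contains at least $c\ell/h$ such increments. It follows from (4.5) that

$$\|\psi(M)b\|\ge c\,\ell^{3/2}h^{s-1}\|\psi'\|_\Sigma-\|\psi\|_\Sigma.\tag{4.6}$$

For $z\in\Sigma$, apply Bernstein's inequality (2.4) to $\psi-\psi(z)$. Since $\psi(0)=0$, it gives $|\psi(z)|\le C\rho^{-m}\|\psi'\|_\Sigma$. Hence $\nu(\psi)\le C\rho^{-m}\|\psi'\|_\Sigma$, and (4.6) becomes

$$\|\psi(M)b\|\ge(cm^{-3/s}Q-1)\,\nu(\psi).$$

If $Q\ge C_1m^{5/s}$ with $C_1$ sufficiently large, then (3.3) holds with $\Lambda=cm^{-3/s}Q$, and both conditions on $\Lambda$ in Theorem 3.2 are met. We obtain $\|r^{(j)}\|\ge(1-Cm^{6/s}Q^{-2})\|b\|$, which implies (ii). If $Q<C_1m^{5/s}$, then (ii) is trivial once $C\ge C_1^2$. □

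**Corollary 4.1.** *In Example 4.1 there is a constant $C_0$ such that the following statements hold as $h\to0$.*

*(i) If $m\le k_h-C_0\ln k_h$, then $\inf_j\|r^{(j)}\|/\|b\|\to1$, uniformly in $m$.*

*(ii) If $m\ge k_h+C_0\ln k_h$, every cycle of GMRES($m$) multiplies the residual norm by a factor that tends to $0$, uniformly in $m$ and in the cycle.*

*In particular, for each fixed $\varepsilon\in(0,1)$, full GMRES first satisfies (1.2) at step $k_h+O(\ln\ln(1/h))$.*

*Proof.* Choose $C_0$ with $C_0\ln(1/\rho)>5/s$. Statement (i) follows from Theorem 4.1(ii). For (ii), apply Theorem 4.1(i) to the first $\lceil k_h+C_0\ln k_h\rceil$ steps of each cycle. □

The next example shows that oscillating coefficients are not needed for failure. A single corner in a material interface is enough.

**Example 4.2. (Two homogeneous materials)** *Take the Dirichlet problem with $d=2$ and $N$ even. Let $\Omega_1=(0,\frac12)^2$, and let $\Omega_0$ be the interior of the rest of the square. On $\Omega_i$ the coefficients are constants $w_i,t_i\ge0$, with $w_0t_1\ne w_1t_0$. On the interface they are the means of the two values. The source $f\ge0$ is Lipschitz continuous, is not identically zero, and has compact support in $\Omega_0$ or in $\Omega_1$.*

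We write $g_i$ and $\lambda_i$ for the values of $g$ and $\lambda$ on $\Omega_i$. Then $\lambda_0\ne\lambda_1$ and $\Sigma=[\lambda_0,\lambda_1]$. The matrices $h^2W$ and $h^2T$ are also the stiffness matrices of linear finite elements on the standard triangulation of the grid.

**Theorem 4.2.** *In Example 4.2 there are $c_0,h_0>0$ such that, for $h\le h_0$ and $1\le m\le c_0\ln(1/h)$, the residuals of GMRES($m$) satisfy*

$$\|r^{(j)}-b\|\le h^{1/3}\|b\|\qquad\text{for every }j\ge0.$$

*For each fixed $\varepsilon\in(0,1)$, the number of full GMRES steps needed for (1.2) has exact order $\ln(1/h)$.*

*Proof.* We apply Theorem 3.2 with $\nu=\|\cdot\|_\Sigma$. The assumptions on $f$ give $c\le\|b\|\le C$ and $\|b\|_P\le C$ for small $h$. By (4.2) and

$$|\langle b,\phi(M)b\rangle|\le\|b\|_P\,\|\phi(M)b\|_{P^{-1}},$$

condition (3.2) holds with $\Gamma=C/h$ and $\beta=C$. We establish (3.3) in four steps.

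*Step 1: concentration on the interface.* At a node $x$ off the interface, all four edges belong to one material. The corresponding row of $A$ is $\lambda(x)$ times that of $P$, so $(Mv)(x)=\lambda(x)v(x)$ for every $v$.

Let $\lambda_f$ be the value of $\lambda$ on the support of $f$. Given $\psi\in\mathcal V_m$, put

$$\chi=\psi-\psi(\lambda_f),\qquad y=\chi(M)b .$$

Then $y$ is supported on the interface, where $b$ vanishes. Hence $\|\psi(M)b\|\ge\|y\|$.

Join each interface node to the boundary along a grid line normal to the interface. The Cauchy–Schwarz inequality on these lines gives

$$\sum_{x\text{ on the interface}}|v(x)|^2\le Ch^{-1}\|v\|_P^2 .$$

Thus $|\langle v,y\rangle|\le Ch^{1/2}\|y\|\|v\|_P$ for all $v$, and therefore

$$\|\psi(M)b\|\ge ch^{-1/2}\|\chi(M)b\|_{P^{-1}}.\tag{4.7}$$

*Step 2: passage to the continuous problem.* On the complex space $H_0^1$ of the square, let $B(u,v)=\int g\nabla u\cdot\nabla v$ and $\|u\|_g^2=B(u,\bar u)$. Define the operator $\mathcal S$ and the function $u_f$ by

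$$B(\mathcal Su,v)=\int g\lambda\nabla u\cdot\nabla v,\qquad B(u_f,v)=\int fv\qquad(v\in H_0^1).$$

Let $R_h$ be the projector onto the finite element space that is orthogonal for $\|\cdot\|_g$. On that space, $P^{-1}A$ represents $\mathcal S_h=R_h\mathcal S$. The vector $P^{-1}b$ represents a function $u_h$ with $\|u_h-R_hu_f\|_g\le Ch$, because $f$ is Lipschitz continuous. Moreover,

$$\|\chi(M)b\|_{P^{-1}}=\|\chi(\mathcal S_h)u_h\|_g .$$

We use three standard facts; see [12] for the first two.

- For $0\le\gamma\le1$, the spaces $V_\gamma=H^{1+\gamma}\cap H_0^1$ on the square are the domains of $(-\Delta)^{(1+\gamma)/2}$, and so form an interpolation scale.
- Multiplication by the indicator of $\Omega_1$ is bounded on $H^{1/4}$, and $(-\Delta)^{-1}\operatorname{div}$ maps $(H^{1/4})^2$ boundedly into $V_{1/4}$.
- Linear elements satisfy $\|(I-R_h)u\|_g\le Ch^\gamma\|u\|_{V_\gamma}$.

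For $a$ constant on each $\Omega_i$, put $L_a=\Delta^{-1}\operatorname{div}(a\nabla\,\cdot)$. This operator is bounded on $V_{1/4}$ and has norm at most $\max|a|$ on $V_0$. By interpolation, $L_{1-g/\max g}$ has norm less than $1$ on $V_\gamma$ for some $\gamma\in(0,\frac14]$. Hence $L_g$ is invertible on $V_\gamma$. It follows that $\mathcal S=L_g^{-1}L_{g\lambda}$ is bounded on $V_\gamma$, and that $u_f=L_g^{-1}(-\Delta)^{-1}f\in V_\gamma$.

The errors $e_l=\mathcal S^lu_f-\mathcal S_h^lu_h$ satisfy

$$e_l=(I-R_h)\mathcal S^lu_f+R_h\mathcal Se_{l-1},$$

so $\|e_l\|_g\le C^{l+1}h^\gamma$. The coefficients of $\chi$ are bounded by $C^m\|\chi\|_\Sigma$. Consequently

$$\|\chi(M)b\|_{P^{-1}}\ge\|\chi(\mathcal S)u_f\|_g-C^mh^\gamma\|\chi\|_\Sigma.\tag{4.8}$$

*Step 3: the effect of the corner.* Corners are known to create continuous spectrum in transmission problems; see [14] for a related explicit resolution. We need to show that our particular source excites this spectrum.

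Map the square conformally onto the unit disk, sending the center to $0$. By symmetry, the quarter squares go to quarter disks. Write the image point as $e^{-\eta+\imath\varphi}$ with $\eta>0$. Dirichlet integrals are unchanged in the variables $(\eta,\varphi)$. The materials now occupy two arcs $J_0,J_1$ of the $\varphi$-circle, of lengths $3\pi/2$ and $\pi/2$. Denote their midpoints by $\varphi_0,\varphi_1$ and their common endpoints by $\varphi_\pm$.

For $\xi>0$, define the positive continuous function $v_\xi$ and the numbers $\mu_i$ by

$$v_\xi(\varphi)=\frac{\cosh(\xi(\varphi-\varphi_i))}{\cosh(\xi|J_i|/2)}\quad\text{on }J_i,\qquad \mu_i=\tanh(\xi|J_i|/2).$$

If $a=a_i$ on $J_i$ and $Y$ is smooth and periodic, integration by parts gives

$$\int a\,(v_\xi'Y'+\xi^2v_\xi Y)\,d\varphi=\xi(a_0\mu_0+a_1\mu_1)\big(Y(\varphi_+)+Y(\varphi_-)\big).\tag{4.9}$$

The value of (4.9) for $a=g\lambda$ is therefore its value for $a=g$ multiplied by

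$$z(\xi)=\frac{g_0\lambda_0\mu_0+g_1\lambda_1\mu_1}{g_0\mu_0+g_1\mu_1}\in\Sigma .$$

The function $z$ is analytic. It is not constant, since $\mu_1/\mu_0$ tends to $1/3$ as $\xi\to0$ and to $1$ as $\xi\to\infty$.

For $G\in C_c^\infty(0,\infty)$, put

$$U_G(\eta,\varphi)=\int G(\xi)\sin(\xi\eta)\,v_\xi(\varphi)\,d\xi .$$

This function vanishes at $\eta=0$, and it decays rapidly with its first derivatives as $\eta\to\infty$. It therefore belongs to $H_0^1$. Test against smooth functions compactly supported away from the center and the boundary, which are dense in $H_0^1$. Integration by parts in $\eta$ and (4.9) then give $\mathcal SU_G=U_{zG}$. As $\mathcal S$ is symmetric for the bilinear form $B$,

$$B(\chi(\mathcal S)u_f,U_G)=\int\chi(z(\xi))\,G(\xi)F(\xi)\,d\xi,\qquad F(\xi)=\int f\,\sin(\xi\eta)\,v_\xi(\varphi)\,dx.\tag{4.10}$$

On the support of $f$ we have $0<\eta\le\eta_0$ for some finite $\eta_0$. Since $f\ge0$, the continuous function $F$ has a positive minimum on $I=[1/\eta_0,2/\eta_0]$. For $G$ supported in $I$, Plancherel's theorem gives $\|U_G\|_g\le C\|G\|_{L^2}$. Taking the supremum over such $G$ in (4.10), we find

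$$\|\chi(\mathcal S)u_f\|_g^2\ge c\int_I|\chi(z(\xi))|^2d\xi\ge c\int_{z(I)}|\chi|^2\,|dz| .$$

The set $z(I)$ is a fixed nondegenerate segment. Its orthonormal Legendre polynomials of degree at most $m$ are bounded on $\Sigma$ by $C^m$. Expanding $\chi$ in them gives

$$\|\chi(\mathcal S)u_f\|_g\ge C^{-m}\|\chi\|_\Sigma.\tag{4.11}$$

*Step 4: conclusion.* Since $\chi(0)=-\psi(\lambda_f)$, Bernstein's inequality gives $\|\psi\|_\Sigma\le2\rho^{-m}\|\chi\|_\Sigma$. Combining this with (4.7), (4.8) and (4.11), we obtain

$$\|\psi(M)b\|\ge ch^{-1/2}\rho^m\big(C^{-m}-C^mh^\gamma\big)\|\psi\|_\Sigma\,\|b\| .$$

If $c_0$ and $h_0$ are small enough, the right-hand side is at least $h^{-2/5}\|\psi\|_\Sigma\|b\|$ for all $m\le c_0\ln(1/h)$. Thus (3.3) holds for $b/\|b\|$ with $\Lambda=h^{-2/5}$.

For small $h$ we have $\Lambda\ge8\beta$, $\Lambda^3=h^{-6/5}\ge64\beta\Gamma$ and $2\beta/\Lambda\le h^{1/3}$. Theorem 3.2 now gives the first assertion. Its case $j=1$ gives the lower bound for full GMRES, and (4.3) gives the upper bound. □

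**Remark 4.1.** The failure in Theorem 4.2 also appears in the error. By (2.1) and (4.2),

$$\|x^{(j)}\|_P\le C\|b-r^{(j)}\|\le Ch^{1/3},\qquad\text{whereas}\qquad\|A^{-1}b\|_P\ge c\,\|b\|^2/\|b\|_P\ge c .$$

So the relative energy-norm error of GMRES($m$) remains $1-O(h^{1/3})$ through all cycles. On the same system, the stationary PMHSS iteration with $\alpha=1$ reduces this error by a factor of at most $\sqrt2/2$ per step, and it meets (1.2) in $O(\ln(1/h))$ steps.

**Remark 4.2.** Right-preconditioned GMRES minimizes $\|b-Ax\|$ over $P^{-1}\operatorname{span}\{b,Mb,\ldots,M^{k-1}b\}$. Our lower bounds on the number of steps needed for (1.2) therefore hold for every method whose $k$th iterate lies in this space. From a zero initial guess, this includes the stationary PMHSS iteration and left-preconditioned GMRES, restarted or not.

In both examples $b$ is real, so the space has the real spanning set $P^{-1}(WP^{-1})^lb$, $0\le l<k$. Taking real and imaginary parts does not enlarge it. Hence the bounds also apply to the number of successive solves with $P$ in real block methods that alternate these solves with products by $W$ and $T$, such as the method based on $W+T$ in [2].

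## 5 Concluding Remarks

The factor $\sqrt{\kappa_2(\alpha W+T)}$ in the PMHSS theory of [3] cannot be removed for Euclidean GMRES. Theorem 3.1 gives its exact worst-case effect. For $\alpha=1$ and elliptic problems, it allows a delay of at most $\ln(1/h)/\ln(1+\sqrt2)+O(1)$ steps. Theorem 4.1 shows that a fixed problem with Hölder exponent $s$ can realize the fraction $1-s$ of this delay, and asymptotically no more. For full GMRES the delay is mild. In our examples, however, restarting well before it has elapsed prevents convergence altogether.

The results for differential equations are asymptotic, and we report no numerical experiments. By Corollary 3.1, GMRES(10) with $\alpha=1$ can fail only when $\kappa_2(W+T)$ is about $6\times10^7$ or larger, so short restart lengths are the ones most at risk. We have not determined the leading constant for Example 4.2. For left preconditioning, we obtain permanent stagnation only with a mesh-dependent right-hand side (Remark 3.1).

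The difficulty disappears when GMRES uses the inner product defined by $P^{-1}$, in which $M$ is normal. Every cycle of GMRES($m$) then reduces the residual in that norm by a factor of at most $E_m$, on every mesh. Such inner products are a familiar device in convergence proofs [17]. Examples 4.1 and 4.2 show that for PMHSS the choice can decide whether the restarted method converges.
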